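# On approximating a regression root from below when the errors in setting the x-levels do not vanish

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Suppose that the root θ of $M(x)=0$ is sought by experiments, and that levels above θ are harmful. ANBAR [1] biased the Robbins-Monro procedure so that its levels exceed θ only finitely often. DUPAČ and KRÁL [5] and WATANABE [11] studied the case where an experiment prescribed at $X_n$ takes place at $X_n+u_n$, with $u_n$ unobserved. ISOGAI [6] proved that Anbar's conclusion survives if the variance of $u_n$ is $O(n^{-d})$ with $d>1$.

That conclusion concerns the prescribed level, but the harm is done by the realized level $X_n+u_n$. We ask whether θ can be found with only finitely many *realized* levels above it when the errors cannot be reduced at all. When it cannot, we ask how large the overshoot must be.

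We assume, as in [6], that the graph of $M$ lies between two lines of positive slope through the root. The level errors $u_n$ and the response errors $v_n$ are independent, and each sequence is identically distributed with a known law. Each law is either bounded above or has a regular upper tail in the sense of section 2. A regular tail has a *scale* $a\in[0,\infty]$, which says that its hazard rate grows roughly like $e^{r/a}$. Errors bounded above have scale 0, and normal errors have scale ∞. Let $a$ and $b$ be the scales of $u_n$ and $v_n$. The results are as follows.

(i) The root can be estimated consistently with finitely many realized overshoots if and only if either $a=0$, or $b=0$ and the hazard rate of $u_n$ is unbounded at infinity. In particular this is possible with normal level errors if the response errors are bounded.

(ii) Let $a>0$ and $b=\infty$, as for normal response errors. Then every consistent procedure satisfies
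$$\limsup_{n\to\infty}\,(X_n+u_n)\ge\theta+a\log 2\quad\text{a.s.}$$
for every $M$. If $a<\infty$, a single procedure attains equality for every $M$.

(iii) Suppose instead that, as in [6], the response errors have mean zero, bounded variance, and unknown laws which may depend on the level. Let $a<\infty$, and let the lower tail of $u_n$ decay at least exponentially. If $E[e^{su_n}]$ has no zero in $\operatorname{Re}s\ge0$, the overshoot can still be held to $a\log2$. If it has a zero in $\operatorname{Re}s>0$, no finite bound can be guaranteed, even for bounded level errors.

The constant has a heuristic explanation. About $n^2$ trials are needed to detect through noise an event of probability $1/n$, and the largest of $n^2$ level errors exceeds the largest of $n$ by about $a\log2$.

Our procedures are not Robbins-Monro recursions, since the estimates converge to θ but the prescribed levels need not. No rate of convergence is claimed. The exact overshoot for $0<b<\infty$ is not determined, nor is the case of (iii) in which the rightmost zeros are purely imaginary.

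Estimation under such level errors has been treated by DELAIGLE, HALL and QIU [3] for the whole regression function, and by RAMDAS, PÓCZOS, SINGH and WASSERMAN [9] for a threshold under uniform errors. Neither work requires the realized levels to stay below the target, and we know of no earlier result that does so for non-vanishing errors. Lemma 4.1 below is akin to the extensions of Titchmarsh's convolution theorem by DOMAR [4], OSTROVSKII [8] and BORICHEV [2]. Constructing tests by separating convex hulls goes back to LE CAM [7].

Section 2 contains the assumptions and a known lemma. Section 3 reduces the construction of a procedure to a testing problem. Section 4 supplies the tests and a tool for lower bounds. The main theorems are in section 5.

## 2. Preliminaries

For $0<K_1\le K_2$, let $\mathcal M(K_1,K_2)$ be the class of Borel functions $M$ having a zero θ such that
$$K_1\le M(x)/(x-\theta)\le K_2\qquad\text{for all }x\ne\theta. \tag{2.1}$$
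Let $\mathcal M$ be the union of these classes. The constants are not known to the experimenter.

Let $u_1,v_1,u_2,v_2,\dots$ be independent, where $u_n$ and $v_n$ are copies of random variables $u$ and $v$ with mean zero. If the level $X_n$ is prescribed, the realized level and the observed response are
$$\xi_n=X_n+u_n,\qquad Y_n=M(\xi_n)+v_n. \tag{2.2}$$
Let $\mathfrak A_n$ be generated by $Y_1,\dots,Y_n$ and an independent randomization. A *procedure* consists of $\mathfrak A_{n-1}$-measurable levels $X_n$ and $\mathfrak A_n$-measurable estimates $T_n$. It may depend on the laws of $u$ and $v$.

A procedure is *consistent* if $T_n\to\theta$ in probability for every $M\in\mathcal M$. It is *δ-safe* if, for every $M\in\mathcal M$, with probability one $T_n\to\theta$ and
$$T_n<\theta,\qquad X_n<\theta,\qquad \xi_n\le\theta+\delta\qquad\text{for all large }n.$$

Put $\bar F(r)=P(u>r)$ and $\bar G(y)=P(v>y)$. If $u$ is bounded above, we call it *regular with scale* 0. Otherwise we call it *regular with scale* $a\in[0,\infty]$ if it has a bounded unimodal density and its hazard rate $h=-\bar F'/\bar F$ is continuously differentiable for large $r$, with $h'(r)/h(r)\to1/a$. In the latter case, by l'Hôpital's rule,
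$$\frac{h(r+s)}{h(r)}\to e^{s/a},\qquad \frac{\log\bar F(r+s)}{\log \bar F(r)}\to e^{s/a}\qquad(r\to\infty,\ s>0). \tag{2.3}$$
If $a>0$, the first limit holds uniformly for $s$ in bounded subsets of the real line. The same definitions apply to $v$, whose scale is denoted by $b$. The letter $C$ stands for positive constants.

Suppose that $u$ is regular with $a<\infty$, and fix $c>a\log2$. There are $r_0\ge0$ and $2<p<p'$ such that $\bar F(r_0)\le1/2$ and
$$\bar F(r+c)\le\bar F(r)^{p'}\qquad\text{for }r\ge r_0. \tag{2.4}$$
For $u$ unbounded above this follows from (2.3). For $u$ bounded above we take $r_0=\operatorname{ess\,sup}u$.

Put $A(s)=E[e^{su}]$. Iterating (2.4) gives $\bar F(r+jc)\le2^{1-2^j}\bar F(r)$ for $r\ge r_0$. Summing over $j$, we get
$$E[e^{\sigma(u-r)};\,u>r]\le C_\sigma\bar F(r)\qquad(r\ge0,\ \sigma\ge0), \tag{2.5}$$
$$\log A(\sigma)\le C\sigma\log\sigma\qquad(\sigma\ge2). \tag{2.6}$$
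By Jensen's inequality $A(\sigma)\ge1$ for real σ. Convexity of $\log A$ and (2.6) give $\log A(\sigma+1)-\log A(\sigma)=O(\log\sigma)$. Also $P(u>r_0-\varepsilon)>0$. Hence for every $\varepsilon>0$
$$A(\sigma+1)+e^{r_0\sigma}\le C_\varepsilon e^{\varepsilon\sigma}A(\sigma)\qquad(\sigma\ge0). \tag{2.7}$$

Finally, put $x_0=-r_0$ and $w(x)=\bar F(-x)^{-p}\in[1,\infty]$ for $x\le x_0$. With the convention $\infty\cdot0=0$, (2.4) gives
$$B:=\int_{-\infty}^{x_0}w(x)\bar F(c-x)\,dx\le\int_{r_0}^\infty\bar F(r)^{p'-p}\,dr<\infty. \tag{2.8}$$

For any $u$ and any real $c$, Lévy's extension of the Borel-Cantelli lemma gives
$$\{\xi_n>c\ \text{ i.o.}\}=\Big\{\sum_n\bar F(c-X_n)=\infty\Big\}\quad\text{a.s.} \tag{2.9}$$

We shall use the following theorem of Kabanov, Liptser and Shiryaev; see [10], Chapter VII, §6, Theorems 1 and 4.

**LEMMA 2.1.** *Let $P_0,P_1$ be probability measures on $\bigvee_n\mathfrak A_n$ which agree on $\mathfrak A_0$. Suppose that under $P_i$ the conditional law of $Y_n$ given $\mathfrak A_{n-1}$ is $R^i_{X_n}$, where $R^0_x\ll R^1_x$ for all $x$. Put*
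$$\Delta(x)=\int\Big(\sqrt{dR^0_x}-\sqrt{dR^1_x}\Big)^2 .$$
*Then the restriction of $P_0$ to $\{\sum_n\Delta(X_n)<\infty\}$ is absolutely continuous with respect to $P_1$.*

## 3. Convergence of a scanning procedure

For an integer $k\ge2$ put $\eta=k^{-3}$. Let $\mathcal N_k$ ("near") consist of the functions in $\mathcal M(1/k,k)$ with $\eta\le\theta\le2\eta$. Let $\mathcal F_k$ ("far") consist of those with $6/k\le\theta\le2k$. By (2.1),
$$M(\xi)\ge-3k^{-2}\qquad(M\in\mathcal N_k,\ \xi\ge-\eta), \tag{3.1}$$
$$M(\xi)\le-5k^{-2}-(\eta-\xi)/k\qquad(M\in\mathcal F_k,\ \xi\le\eta). \tag{3.2}$$

A *δ-probe of order $k$* is a fixed number of trials at independent, possibly random, levels $x_i\le0$, followed by an answer "near" or "far". It is required to have two properties.

(a) The probability that some realized level exceeds $\delta+\eta$ is at most $k^{-6}$.

(b) For every $M\in\mathcal N_k\cup\mathcal F_k$, the probability of a wrong answer is at most $k^{-6}$.

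**THEOREM 3.1.** *If δ-probes of all orders exist, then there is a δ-safe procedure.*

PROOF. The procedure runs in stages $k=2,3,\dots$. In stage $k$, for $t=-k,-k+\eta,\dots,k-\eta$ in turn, apply the probe of order $k$ with all levels shifted by $t$. Stop at the first answer "near", or at the last $t$, and call this point $t_k$. Let $T_n$ be the point $t_k$ of the last stage completed by time $n$, and 0 if there is none.

Fix $M$, and let $k$ be so large that $M\in\mathcal M(1/k,k)$ and $|\theta|\le k-1$. Let $t^*$ be the grid point with $\eta\le\theta-t^*<2\eta$. There are at most $2k^4$ grid points. Hence, outside an event of probability at most $4k^{-2}$, the probes applied at points $t\le t^*$ behave as follows:

- all their realized levels are at most $t+\delta+\eta\le\theta+\delta$;
- those with $\theta-t\ge6/k$ answer "far";
- the one at $t^*$, if it is reached, answers "near".

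In that case the stage stops no later than $t^*$, all its prescribed levels are below θ, and $\eta\le\theta-t_k<6/k$. The Borel-Cantelli lemma gives the assertion. ∎

## 4. Auxiliary lemmas

In Lemmas 4.1 to 4.3, $u$ is regular with $a<\infty$. The notation $r_0,x_0,p,w,B$ refers to a number $c>a\log2$, as in section 2.

**LEMMA 4.1.** *Let $\sigma_1<\sigma_0$ and $A(\sigma_1)<\infty$. Let $D$ vanish on $(c,\infty)$, and let $D(\xi)e^{-\sigma_0\xi}$ be bounded and integrable. Suppose that*
$$L(s)=\int D(\xi)e^{-s\xi}\,d\xi\qquad(\operatorname{Re}s\le\sigma_0)$$
*extends to an entire function, and that for every $\varepsilon>0$*
$$|A(s)L(s)|\le C_\varepsilon e^{\varepsilon\sigma}A(\sigma)\qquad(\sigma=\operatorname{Re}s\ge\sigma_1). \tag{4.1}$$
*Then $D=0$ a.e. on $(-\infty,0)$.*

PROOF. Consider the circle with centre $\sigma_1+\rho$ and large radius ρ. By (2.6) and (4.1), both $\log^+|A|$ and $\log^+|AL|$ are at most $C\rho\log\rho$ on it. Since $A\ge1$ at the centre, the mean of $\log|A|$ over the circle is non-negative. Hence the means of $\log^-|A|$ and of $\log^+|L|$ are at most $C\rho\log\rho$.

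Let $\operatorname{Re}s\ge\sigma_0$ with $|s|$ large. Put $s'=s-\sigma_1$ and $\rho=|s'|^2/\operatorname{Re}s'$. Then $s$ lies inside the circle, at distance at least $|s'|^2/(2\rho)$ from it. Poisson's inequality gives
$$\log^+|L(s)|\le C\,\big(|s'|/\operatorname{Re}s'\big)^3\,|s'|\log|s'|. \tag{4.2}$$

Fix $\varepsilon>0$ and put $\Phi(s)=e^{-\varepsilon s}L(\sigma_0+s)$. This function is bounded on the imaginary axis. By (4.1) it is also bounded on the positive real axis. For $\kappa>0$ consider, in the first quadrant,
$$\Phi_\kappa(s)=\Phi(s)\exp\{-\kappa(e^{-i\pi/4}s)^{3/2}\}.$$
The last factor has modulus at most $\exp\{-\kappa\cos(3\pi/8)|s|^{3/2}\}$. By (4.2), $\Phi_\kappa$ is bounded for $0\le\arg s\le\pi/3$. In the remaining sector, of opening $\pi/6$, it has order less than 5 and is bounded on both sides. By the Phragmén-Lindelöf theorem it is bounded there too.

Therefore $|\Phi_\kappa|$ is bounded in the quadrant by the supremum of $|\Phi|$ on the two half-axes. Letting $\kappa\to0$ and treating the fourth quadrant in the same way, we find that Φ is bounded in $\operatorname{Re}s\ge0$.

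On the imaginary axis, $\Phi(s)=\int D(\xi)e^{-\sigma_0\xi}e^{-s(\xi+\varepsilon)}d\xi$ is square integrable. The Paley-Wiener theorem now gives $D=0$ a.e. on $(-\infty,-\varepsilon)$. Since ε is arbitrary, the lemma follows. ∎

The function $A$ may have zeros in the right half-plane. The next lemma removes them by using the whole distribution of the response. A hat on a probability law denotes its characteristic function.

**LEMMA 4.2.** *Let $P_\xi$ and $Q_\xi$ be Borel families of probability laws. Suppose that for $\xi\le c$ both are carried by $(-\infty,\,y_0+(\xi-c)/k]$, where $y_0$ and $k>0$ are constants. Suppose that for some $t_0>0$*
$$\int_{-\infty}^{x_0}w(x)\int_{-t_0}^{t_0}\big|E[\hat P_{x+u}(t)-\hat Q_{x+u}(t)]\big|^2\,dt\,dx<\infty. \tag{4.3}$$
*Then there is $z>0$ such that $\int e^{zy}P_\xi(dy)=\int e^{zy}Q_\xi(dy)$ for almost all $\xi<0$.*

PROOF. For $\operatorname{Re}z\ge0$ put
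$$D_z(\xi)=1_{\{\xi\le c\}}\int e^{z(y-y_0)}(P_\xi-Q_\xi)(dy),\qquad H_z(x)=E[D_z(x+u)].$$
Then
$$|D_z(\xi)|\le2e^{(\xi-c)\operatorname{Re}z/k}\,1_{\{\xi\le c\}}. \tag{4.4}$$
As a function of $z$, $H_z(x)$ is holomorphic in $\operatorname{Re}z>0$, continuous up to the boundary, and bounded by 2.

Put $\gamma(x)^2=\int_{-t_0}^{t_0}|H_{it}(x)|^2dt$. The truncation at $c$ changes the expectation in (4.3) by at most $2\bar F(c-x)$. Hence (2.8) and (4.3) give $\int_{-\infty}^{x_0} w\gamma^2dx<\infty$. That is,
$$\gamma(x)=\bar F(-x)^{p/2}\gamma_1(x)\quad\text{for almost all }x\le x_0,\qquad\gamma_1\in L^2.$$

Let $\omega(z)$ be the harmonic measure at $z$ of the segment $[-it_0,it_0]$ with respect to the right half-plane. Bound $\log|H_z(x)|$ by its Poisson integral, and apply Jensen's inequality on the segment. This gives $|H_z(x)|\le C(z)\gamma(x)^{\omega(z)}$, with $C(z)$ locally bounded in $\operatorname{Re}z>0$. Thus
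$$|H_z(x)|\le C(z)\,\bar F(-x)^{p\omega(z)/2}\,\{1+\gamma_1(x)^2\}\qquad\text{for almost all }x\le x_0. \tag{4.5}$$

Since $\bar F$ decays faster than any exponential, the integral
$$\tilde H_z(s)=\int H_z(x)e^{-sx}\,dx$$
converges locally uniformly and is holomorphic in $(s,z)$ for $\operatorname{Re}s>0$, $\operatorname{Re}z>0$. By (4.4), $L_z(s)=\int D_z(\xi)e^{-s\xi}d\xi$ is holomorphic in $\operatorname{Re}s<\operatorname{Re}z/k$. Fubini's theorem gives
$$\tilde H_z(s)=A(s)L_z(s)\qquad(0<\operatorname{Re}s<\operatorname{Re}z/k). \tag{4.6}$$

Let $s_0$ be a zero of $A$ of order $l$ with $\operatorname{Re}s_0>0$. For $j<l$, the holomorphic function $z\mapsto\partial_s^j\tilde H_z(s_0)$ vanishes for $\operatorname{Re}z>k\operatorname{Re}s_0$, by (4.6). It therefore vanishes for all $z$ with $\operatorname{Re}z>0$. So $\tilde H_z/A$ has no poles in $\operatorname{Re}s>0$, and each $L_z$ extends to an entire function.

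Now choose a real $z>0$ so small that $p\omega(z)\ge2$. By (4.5) and the inequality $\bar F(-x)\le A(\sigma+1)e^{(\sigma+1)x}$, we have for $\sigma=\operatorname{Re}s>0$
$$|\tilde H_z(s)|\le CA(\sigma+1)\int_{-\infty}^{x_0}e^x\{1+\gamma_1(x)^2\}\,dx+2e^{r_0\sigma}/\sigma .$$
By (2.7), Lemma 4.1 applies to $D_z$ with $\sigma_1=z/(3k)$ and $\sigma_0=z/(2k)$. Hence $D_z=0$ a.e. on $(-\infty,0)$. ∎

**LEMMA 4.3.** *Whatever the law of $v$, there are $(a\log2)$-probes of all orders.*

PROOF. Fix $k$ and put $c=a\log2+\eta$. Choose $t_0>0$ with $|E[e^{itv}]|\ge1/2$ for $|t|\le t_0$. Put
$$\Phi_M(x,t)=E\big[e^{it(M(x+u)+v)}\big],\qquad w_m=\min(w,m)\,1_{[-m,x_0]}.$$
Let $\mathcal H_m$ be the $L^2$ space of $w_m(x)\,dx\,dt/(2t_0)$, $|t|\le t_0$, regarded as a real Hilbert space. Let $\ell_m$ be the distance in $\mathcal H_m$ between the convex hulls of $\{\Phi_M:M\in\mathcal N_k\}$ and $\{\Phi_M:M\in\mathcal F_k\}$.

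We first show that $\ell_m\to\infty$. The sequence is non-decreasing, so suppose that it is bounded. A convex combination $\sum\lambda_i\Phi_{M_i}$ equals $E[e^{itv}]\,E[\hat P_{x+u}(t)]$ with $P_\xi=\sum\lambda_i\delta_{M_i(\xi)}$. We thus obtain families $P^{(m)}$ from $\mathcal N_k$ and $Q^{(m)}$ from $\mathcal F_k$ such that the functions
$$E\big[\hat P^{(m)}_{x+u}(t)-\hat Q^{(m)}_{x+u}(t)\big] \tag{4.7}$$
have bounded $\mathcal H_m$-norms.

The functions in $\mathcal N_k\cup\mathcal F_k$ are uniformly bounded on bounded intervals. Hence, along a subsequence, the measures $d\xi\,P^{(m)}_\xi(dy)$ and $d\xi\,Q^{(m)}_\xi(dy)$ converge vaguely to measures of the form $d\xi\,P_\xi(dy)$ and $d\xi\,Q_\xi(dy)$, with probability laws $P_\xi,Q_\xi$.

For each $t$, the characteristic functions converge weak* in $L^\infty(d\xi)$. So (4.7) converges weakly in each fixed $\mathcal H_l$ to the corresponding expression for $P$ and $Q$. The $\mathcal H_l$-norm is at most the $\mathcal H_m$-norm for $m\ge l$. Lower semicontinuity of the norm, followed by monotone convergence in $l$, gives (4.3).

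Every $M\in\mathcal N_k\cup\mathcal F_k$ satisfies $M(\xi)\le\xi/k+kc$ for $\xi\le c$. So, after a change on a null set of ξ, Lemma 4.2 applies. But by (3.1) and (3.2), for almost all $\xi\in(-\eta,0)$ the law $P_\xi$ is carried by $[-3k^{-2},\infty)$ and $Q_\xi$ by $(-\infty,-5k^{-2}]$. This contradicts the conclusion of Lemma 4.2. Hence $\ell_m\to\infty$.

By the separation theorem, for large $m$ there are a unit vector $\psi\in\mathcal H_m$ and a number β such that
$$\langle\Phi_M,\psi\rangle\ge\beta+\ell_m/2\ \text{ on }\mathcal N_k,\qquad \langle\Phi_M,\psi\rangle\le\beta-\ell_m/2\ \text{ on }\mathcal F_k.$$
Let $\varepsilon>0$, and let $m$ be so large that $W=\int w_m\,dx\ge1/\varepsilon$. Make $N=\lceil\varepsilon W\rceil$ trials at independent levels $x_i$ with density $w_m/W$. Put
$$Z_i=\frac1{2t_0}\operatorname{Re}\int_{-t_0}^{t_0}\overline{\psi(x_i,t)}\,e^{itY_i}\,dt,\qquad S=\frac WN\sum_{i=1}^NZ_i.$$
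Then $E[Z_i]=\langle\Phi_M,\psi\rangle/W$ and $E[Z_i^2]\le1/W$. Hence $S$ has mean $\langle\Phi_M,\psi\rangle$ and variance at most $1/\varepsilon$.

Answer "near" if $S>\beta$, and "far" otherwise. The probability of a wrong answer is at most $4/(\varepsilon\ell_m^2)$. By (2.8), the expected number of realized levels above $c$ is at most $(N/W)B\le2\varepsilon B$. Choosing first ε small and then $m$ large, we obtain (a) and (b). ∎

**LEMMA 4.4.** *Suppose that $u$ is unbounded above with $\sup_r\bar F(r)/\bar F(r+1)=\infty$, and that $v$ is regular with $b=0$. Then there are 0-probes of all orders.*

PROOF. Fix $k$. The numbers $d_j=\log\{\bar F(j\eta)/\bar F((j+1)\eta)\}$ are bounded for $j\le0$ and unbounded for $j>0$. Choose $j>0$ such that $d=d_j=\max_{i\le j}d_i$ is large. At the level $x=-j\eta$, the realized level ξ satisfies, with $q=\bar F(j\eta)$,
$$P(\xi>0)=q,\qquad P(\xi>\eta)=qe^{-d},\qquad P(\xi>-i\eta)\le qe^{id}\quad(i\ge0).$$

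If $d$ is large enough, there is $y_1$ such that
$$\bar G(y_1)\ge e^{-d/3},\qquad \bar G(y_1+ik^{-4})\le e^{-2id}\quad(i\ge1). \tag{4.8}$$
For $v$ bounded above, take $y_1=\operatorname{ess\,sup}v-k^{-4}$. Otherwise take $\bar G(y_1)=e^{-d/3}$, and note that $\bar G(y+k^{-4})\le\bar G(y)^6$ for large $y$ by (2.3).

Call a response *high* if it exceeds $y_1-3k^{-2}$. For $M\in\mathcal N_k$, (3.1) shows that a response is high with probability at least $qe^{-d/3}$.

For $M\in\mathcal F_k$ and $-i\eta<\xi\le-(i-1)\eta$ with $i\ge0$, (3.2) shows that a high response requires $v>y_1+(i+1)k^{-4}$. So a response is high with probability at most
$$qe^{-d}+q\sum_{i\ge0}e^{id}e^{-2(i+1)d}\le2qe^{-d}.$$

Make $\lceil e^{2d/3}/q\rceil$ trials at $x$, and answer "near" if and only if some response is high. The two error probabilities are at most $\exp(-e^{d/3})$ and $4e^{-d/3}$. The probability that some realized level exceeds η is at most $2e^{-d/3}$. All three bounds tend to zero as $d\to\infty$. ∎

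**LEMMA 4.5.** *In the situation of Lemma 2.1, suppose that $\Delta(x)\le C\bar F(c-x)$ for all $x$ and some real $c$. If $T_n$ converges in probability to different constants under $P_0$ and $P_1$, then in the experiment corresponding to $P_0$ we have $\xi_n>c$ infinitely often a.s.*

PROOF. A subsequence of $T_n$ converges almost surely under both measures, so they are mutually singular. By Lemma 2.1, $\sum\Delta(X_n)=\infty$ $P_0$-a.s. Now apply (2.9). ∎

## 5. Main results

**THEOREM 5.1.** *Let $u$ be regular with scale $a<\infty$, and let $v$ have any known law with mean zero. Then there is an $(a\log2)$-safe procedure.*

PROOF. Combine Lemma 4.3 and Theorem 3.1. ∎

**THEOREM 5.2.** *Let $u$ and $v$ be regular with scales $a>0$ and $b>0$. For every consistent procedure and every $M\in\mathcal M(K_1,K_2)$,*
$$\limsup_{n\to\infty}\xi_n-\theta\ \ge\ a\log\big(2-2^{-b/(aK_2)}\big)\quad\text{a.s.} \tag{5.1}$$
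*The right side is read as $a\log2$ if $b=\infty$, and as $(b/K_2)\log2$ if $a=\infty$.*

*In particular, if $0<a<\infty$ and $b=\infty$, the procedure of Theorem 5.1 has $\limsup\xi_n=\theta+a\log2$ a.s. for every $M$, and no consistent procedure does better for any $M$.*

PROOF. Take $\theta=0$. Let $c>0$ be less than the right side of (5.1). There is $t>0$ with $K_2t<b\log2$ and $\int_0^ce^{s/a}ds<\int_{-t}^0e^{s/a}ds$. Choose $\varepsilon>0$ so small that
$$s_1:=K_2(t+2\varepsilon)<b\log2,\qquad 4K_2\varepsilon\le K_1t,\qquad \int_{-\varepsilon}^ce^{s/a}ds<\int_{-t}^{-\varepsilon}e^{s/a}ds. \tag{5.2}$$

Let $I=(-\varepsilon,2\varepsilon)$. Define $M_\varepsilon=M$ outside $I$, and
$$M_\varepsilon(\xi)=K_2(\xi-\varepsilon)\ \text{ on }(-\varepsilon,\varepsilon],\qquad M_\varepsilon(\xi)=K_1(\xi-\varepsilon)\ \text{ on }(\varepsilon,2\varepsilon). \tag{5.3}$$
Then $M_\varepsilon\in\mathcal M(K_1/2,2K_2)$, its root is ε, and $M_\varepsilon\le M$.

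Let $R^0_x$ and $R^1_x$ be the laws of the response at the prescribed level $x$ under $M$ and $M_\varepsilon$. The density $g$ of $v$ is positive on an interval extending to $+\infty$ and zero elsewhere. Since $M_\varepsilon\le M$, it follows that $R^0_x\ll R^1_x$. By Lemma 4.5, it suffices to prove
$$\Delta(-r)\le C\bar F(r+c)\qquad\text{for all }r. \tag{5.4}$$

We first show that
$$\chi:=\sup_{0\le s\le s_1}\int\frac{g(y)^2}{g(y+s)}\,dy<\infty. \tag{5.5}$$
On any half-line $y\le y_1$, unimodality and boundedness show that $g(y)\le Cg(y+s)$, so the integrand is at most $Cg(y)$. For large $y$ we have $g(y+s)\ge g(y+s_1)$. Write $g=\Psi'e^{-\Psi}$ with $\Psi=-\log\bar G$. By (2.3) and $e^{s_1/b}<2$, the integrand is then at most $C\Psi'(y)e^{-\kappa\Psi(y)}$ for some $\kappa>0$. This proves (5.5).

Write the densities of $R^0_{-r}$ and $R^1_{-r}$ as $g_0+g_1$ and $g_0+g_2$, where $g_0$ is the common contribution of realized levels outside $I$. It includes the contribution of $J=(-t,-t/2]$. By (5.2), any value of $M$ or $M_\varepsilon$ on $I$ exceeds any value of $M$ on $J$ by an amount in $[0,s_1]$. The function $(x,y)\mapsto x^2/y$ is jointly convex, so (5.5) gives
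$$\Delta(-r)\le\int\frac{g_1^2+g_2^2}{g_0}\,dy\le 2\chi\,\frac{P(u-r\in I)^2}{P(u-r\in J)}\le\frac{2\chi\,\bar F(r-\varepsilon)^2}{\bar F(r-t)-\bar F(r-t/2)}.$$

Suppose that $r$ is large and $h(r)\ge1$. By (2.3), the last denominator is at least $C^{-1}\bar F(r-t)$. By (2.3) and (5.2),
$$\log\frac{\bar F(r-\varepsilon)^2}{\bar F(r-t)\bar F(r+c)}=\int_{r-\varepsilon}^{r+c}h(s)\,ds-\int_{r-t}^{r-\varepsilon}h(s)\,ds<0 .$$
So (5.4) holds for such $r$.

If $r$ is large and $h(r)<1$, then $\Delta(-r)\le2\bar F(r-\varepsilon)\le C\bar F(r+c)$ by (2.3). For the remaining $r$, $\bar F(r+c)$ is bounded away from zero and $\Delta\le2$. This proves (5.4). ∎

If $M$ is smooth with $M'>0$, the same proof works with $M_\varepsilon$ obtained from $M$ by subtracting a small smooth bump. So for such $M$, (5.1) holds even for procedures that are consistent only on the smooth increasing members of $\mathcal M$.

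**THEOREM 5.3.** *Let $u$ and $v$ be regular with scales $a$ and $b$. A 0-safe procedure exists in each of the following cases:*

1. $a=0$;
2. *$b=0$, $u$ is unbounded above, and $\limsup_{r\to\infty}h(r)=\infty$.*

*In all other cases, every consistent procedure has $\limsup\xi_n>\theta$ a.s. for every $M\in\mathcal M$. If $u$ is unbounded above and $h$ is bounded at infinity, this upper limit is $+\infty$, whatever the law of $v$.*

PROOF. Case 1 is contained in Theorem 5.1. In case 2, we have $h'/h\ge-1$ for large $r$, so
$$\log\{\bar F(r)/\bar F(r+1)\}=\int_r^{r+1}h(s)\,ds\ge h(r)/e.$$
Hence Lemma 4.4 and Theorem 3.1 apply.

In all other cases $a>0$, and either $b>0$ or $h$ is bounded at infinity. If $b>0$, the right side of (5.1) is positive.

Suppose then that $h$ is bounded at infinity. Take $\theta=0$ and $c>0$, and assume that with positive probability only finitely many $\xi_n$ exceed $c$. Since $\bar F(r-1)\le C\bar F(r+c)$ for all $r$, (2.9) shows that almost surely on this event only finitely many $\xi_n$ exceed $-1$. Since $u$ has a density, almost surely no $\xi_n$ equals 0.

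So there is $\varepsilon>0$ such that, with positive probability, no $\xi_n$ lies in $(-\varepsilon,2\varepsilon)$. Run the procedure for $M$ and for the function $M_\varepsilon$ of (5.3), using the same errors and randomization. On the event just found, the two runs give identical estimates. This contradicts consistency, since the roots differ. ∎

We finally drop the assumption that the law of $v$ is known. Call the response errors *admissible* if, given the past and $(X_n,u_n)$, the error $v_n$ has a law which depends only on $n$ and $\xi_n$, with mean zero and variance bounded by some constant. These are the response errors of [6] with bounded variances. Each $u_n$ is still a copy of $u$, independent of $X_n$ and the past.

**THEOREM 5.4.** *Let $u$ be regular with scale $a<\infty$, and let $A(-\tau)<\infty$ for some $\tau>0$.*

(i) *If $A(s)\ne0$ for $\operatorname{Re}s\ge0$, then one procedure is $(a\log2)$-safe for all admissible response errors.*

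(ii) *Suppose that $A(s_0)=0$ for some $s_0$ with $\operatorname{Re}s_0>0$, and consider any procedure which is consistent for all admissible response errors. For every $c>0$ there are admissible errors under which, for $M(x)=x$, we have $\xi_n>\theta+c$ infinitely often a.s.*

PROOF. (i) Require property (b) of a probe of order $k$ for all admissible errors with variances at most $k$. The proof of Theorem 3.1 is unchanged. To construct such probes, repeat the proof of Lemma 4.3 with
$$\Phi_M(x)=E[M(x+u)],\qquad \mathcal H_m=L^2\Big(\frac{w_m(x)\,dx}{1+x^2}\Big),\qquad Z_i=\frac{\psi(x_i)Y_i}{1+x_i^2}.$$
Given the earlier trials, $Z_i$ has mean $\langle\Phi_M,\psi\rangle/W$ and second moment at most $C/W$, where $C$ depends only on $k$ and the law of $u$. So it remains only to show that $\ell_m\to\infty$.

Suppose not. Take differences of convex combinations from $\mathcal N_k$ and $\mathcal F_k$ whose images have bounded $\mathcal H_m$-norms. After division by $1+|\xi|$, a subsequence converges weak* in $L^\infty$. As before, we obtain a function $D$ with $|D(\xi)|\le C(1+|\xi|)$ and $D\ge2k^{-2}$ a.e. on $(-\eta,0)$, such that $H(x)=E[D(x+u)]$ satisfies
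$$\int_{-\infty}^{x_0}\frac{w(x)H(x)^2}{1+x^2}\,dx<\infty .$$
By (2.5) and (2.8), these properties persist when $D$ is replaced by zero on $(c,\infty)$. We make this replacement, and we may assume $\tau\le1$. Then
$$|H(x)|\le(1+|x|)\bar F(-x)\gamma_1(x)\quad(\text{a.e. }x\le x_0),\qquad |H(x)|\le Ce^{-\tau x}\quad(x> x_0),$$
with $\gamma_1\in L^2$. The second bound follows from $|D(\xi)|\le Ce^{-\tau\xi}$.

Hence $\tilde H(s)=\int H(x)e^{-sx}dx$ is holomorphic in $\operatorname{Re}s>-\tau$, and
$$|\tilde H(s)|\le C\{A(\sigma+1)+e^{r_0\sigma}\}\qquad(\sigma=\operatorname{Re}s\ge-\tau/2).$$
The transform $L(s)=\int D(\xi)e^{-s\xi}d\xi$ is holomorphic in $\operatorname{Re}s<0$, and $\tilde H=AL$ for $-\tau<\operatorname{Re}s<0$. Since $A$ has no zero in $\operatorname{Re}s\ge0$, $L$ extends to an entire function.

By (2.7), Lemma 4.1 applies with $\sigma_1=-\tau/2$ and $\sigma_0=-\tau/4$. It gives $D=0$ a.e. on $(-\infty,0)$, a contradiction.

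(ii) Let $\sigma=\operatorname{Re}s_0$, and let $\varepsilon>0$ be small. For $\xi\le c$ put
$$\lambda(\xi)=\varepsilon e^{\sigma(\xi-c)},\qquad q(\xi)=\tfrac12\varepsilon e^{-\sigma c}\operatorname{Re}e^{s_0\xi}.$$
For $\xi>c$ put $\lambda(\xi)=q(\xi)=0$. Then $|q|\le\lambda/2$.

In experiment $i$ $(i=0,1)$, let the response at the realized level ξ equal $\pm1$ with probabilities $\{\lambda(\xi)\pm i\,q(\xi)\}/2$, and $\xi/(1-\lambda(\xi))$ otherwise. The regression functions are ξ and $\xi+q(\xi)$, and the variances are bounded. For small ε the second function belongs to $\mathcal M$, and its root is not 0 because $q(0)>0$.

We have $R^1_x\ge R^0_x/2$ and $R^1_x-R^0_x=\frac12E[q(x+u)]\,(\delta_1-\delta_{-1})$. Since $E[e^{s_0(x+u)}]=0$, (2.5) gives for $x\le c$
$$\Delta(x)\le|E[q(x+u)]|\le E\big[e^{\sigma(x+u-c)};\,x+u>c\big]\le C\bar F(c-x).$$
For $x>c$ we have $\bar F(c-x)\ge P(u\ge0)>0$, so the bound $\Delta(x)\le C\bar F(c-x)$ holds there too. Lemma 4.5 completes the proof. ∎

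**EXAMPLES**

The table gives the unavoidable value of $\limsup\xi_n-\theta$ for known error laws. An entry 0 means that a 0-safe procedure exists. The Gumbel law here is that of $a\log\mathcal E$, centred, where $\mathcal E$ is standard exponential.

| level error $u$ | $v$ bounded above | $v$ normal, Laplace or logistic |
|---|---|---|
| bounded above | 0 | 0 |
| Gumbel with scale $a$ | 0 | $a\log2$ |
| normal | 0 | ∞ |
| Laplace, logistic, or Student with finite mean | ∞ | ∞ |

For the Gumbel law, $A(s)$ is $\Gamma(1+as)$ times an exponential factor and has no zeros. By Theorems 5.2 and 5.4 (i), the margin $a\log2$ is therefore both attainable and optimal over all admissible response errors.

With unknown response errors, a law and its mirror image can behave in opposite ways. Let $u$ equal $1$ and $-2$ with probabilities $2/3$ and $1/3$. The zeros of $A$ lie on $\operatorname{Re}s=-\frac13\log2$, so one procedure is 0-safe for all admissible response errors. For $-u$ the zeros lie on $\operatorname{Re}s=\frac13\log2$, so no procedure consistent for all admissible response errors can guarantee any finite margin.

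## References

[1] ANBAR, D. *A modified Robbins-Monro procedure approximating the zero of a regression function from below.* Ann. Statist., Vol. 5, (1977), 229–234.

[2] BORICHEV, A. A. *A Titchmarsh-type convolution theorem on the group Z.* Ark. Mat., Vol. 27, (1989), 179–187.

[3] DELAIGLE, A., HALL, P. and QIU, P. *Nonparametric methods for solving the Berkson errors-in-variables problem.* J. Roy. Statist. Soc. Ser. B, Vol. 68, (2006), 201–220.

[4] DOMAR, Y. *Translation invariant subspaces of weighted $l^p$ and $L^p$ spaces.* Math. Scand., Vol. 49, (1981), 133–144.

[5] DUPAČ, V. and KRÁL, F. *Robbins-Monro procedure with both variables subject to experimental error.* Ann. Math. Statist., Vol. 43, (1972), 1089–1095.

[6] ISOGAI, E. *On a modified Robbins-Monro procedure approximating the root from below with errors in setting the x-levels.* (Received 1978).

[7] LE CAM, L. *Convergence of estimates under dimensionality restrictions.* Ann. Statist., Vol. 1, (1973), 38–53.

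[8] OSTROVSKII, I. V. *Generalization of the Titchmarsh convolution theorem and complex-valued measures uniquely determined by their restriction to a half-line.* Lecture Notes in Math., Vol. 1155, Springer, (1985), 256–283.

[9] RAMDAS, A., PÓCZOS, B., SINGH, A. and WASSERMAN, L. *An analysis of active learning with uniform feature noise.* Proc. AISTATS, (2014); arXiv:1505.04215.

[10] SHIRYAEV, A. N. *Probability.* 2nd ed., Springer, (1996).

[11] WATANABE, M. *On RM stochastic approximation method with errors in setting the x-levels.* Fukuoka Univ. Sci. Reports, Vol. 5, (1975), 13–19.
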